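# Preferences Can Be Easier to Learn than Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

People weigh evidence badly, and it is natural to expect that we must learn how they err before we can learn what they want. We test this expectation in inverse decision theory (IDT), using a model of Laidlaw and Russell in which a person combines $n$ features with arbitrary unknown weights and then picks the best threshold for their loss function. The existing bound for recovering the loss is linear in $n$ and requires a condition called MD-smoothness. We show that for Gaussian features and an arbitrary known outcome model, the number of decisions needed to recover the loss to precision $\epsilon$ is
$$\tilde\Theta\left(\frac{\min\{\sqrt n,\,1/\epsilon\}}{p\,\epsilon^2}\right),$$
where $p$ measures how often the person faces a close call. No smoothness condition is needed. The sample complexity therefore stops growing with the number of features, although imitating the decision maker requires $\Omega(n)$ decisions. The reason is that an outcome model can be rough in only a few directions, and these can be listed before any decision is observed. We also obtain the optimal rate for a person who is swayed by noise that the observer cannot see.

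## 1 Introduction

A doctor who rarely treats chest pain may be worried about overtreatment, or may be misreading the symptoms. Separating preferences from biases is a central difficulty in preference learning, and it is impossible without assumptions [1]. Laidlaw and Russell [2] showed that uncertainty can make it possible. In their analysis of inverse decision theory (IDT), a person makes binary decisions using the best rule in a restricted hypothesis class. An observer tries to recover the parameter $c$ that trades false positives against false negatives.

When the class is unknown, their method learns the person's decision rule very accurately and then reads off $c$. Its sample bound accordingly scales with the VC dimension of all the rules the person might use. If the person applies unknown weights to $n$ features, the bound is linear in $n$. Yet $c$ is a single number. We ask: *can we learn a person's preferences from too few decisions to learn their bias?*

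For Gaussian features, the answer is yes, and the number of decisions need not depend on $n$ at all (Table 1). The weights need not be sparse or nearly correct. The probability of the outcome may be any measurable function of all the features.

| Goal | Setting | Decisions |
|---|---|---|
| Estimate $c$ [2] | $\alpha_{\rm MD}$-MD-smooth | $\tilde O\big((\alpha_{\rm MD}/\epsilon+1/\epsilon^2)\,n/p\big)$ |
| Estimate $c$ (Theorems 4.5, 4.6) | Gaussian features | $\tilde\Theta\big(\min\{\sqrt n,1/\epsilon\}/(p\epsilon^2)\big)$ |
| Estimate $c$ (Corollary 5.1) | Gaussian features, hidden noise | $\tilde\Theta\big(1/(p\epsilon^3)\big)$ |
| Predict decisions (Proposition 4.7) | Gaussian features | $\Omega(n)$ |

*Table 1: Sample complexity, at constant confidence, for a decision maker with unknown feature weights. Our upper bounds also allow any bounded density ratio to a Gaussian.*

The parameter $c$ is approximately the rate of positive outcomes in a slab next to the decision boundary (Lemma 4.1). The obstacle is that we cannot locate this slab. We show that every outcome model has a short list of special directions, whose length does not depend on $n$ (Lemma 4.2). If the person's weights are close to the list, we can find them approximately. If they are far from it, the outcome rate varies slowly across the boundary, and a blurred slab is as good as a sharp one. Balancing these effects gives our upper bound, and Theorem 4.6 shows that the balance is optimal up to logarithms.

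## 2 Related Work

IDT originates with Davies [3] and Swartz et al. [4]. The closest work is that of Laidlaw and Russell [2], from whom we take the model, the induced posterior probability, and the uncertainty condition. Besides the bound in Table 1, they prove lower bounds of $\Omega(1/(p\epsilon^2))$ and $\Omega(\sqrt d/(p\epsilon))$ for specially constructed distributions and families, where $d$ is the VC dimension. We study their linear family and make no claim about general families.

Other work on imperfect agents learns the bias together with the reward [5] or models the agent as a learner [6]. Fatemi et al. [7] give tight bounds for predicting actions in inverse optimization. The principle that marginal cases reveal a decision maker's threshold underlies outcome tests for discrimination [8, 9].

Estimating a functional without estimating the whole parameter is a classical theme. Kong and Valiant [10] estimate the accuracy of the best linear classifier in an isotropic Gaussian logistic model from $\Theta(\sqrt n)$ samples. Koltchinskii and Zhilova [11] show that general Hölder functionals of a Gaussian mean cannot be estimated consistently once the dimension is comparable to the sample size. The functional we need has more structure, which allows a bound with no dependence on dimension.

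Several ingredients of our proof are borrowed. Correcting a pilot estimate of a set with fresh samples is familiar from area estimation [12]. Unbiased estimation of Hilbert–Schmidt polynomials goes back to Ibragimov, Nemirovski, and Khasminskii [13]. Lemma 4.2 is a Gaussian version of the standard Bessel bound on the number of large Fourier coefficients, as used in [14]. Gaussian-weighted Fourier transforms have also been used to locate ridge directions [15]. Proposition 4.7 adapts the known difficulty of learning halfspaces [16] to IDT instances.

## 3 Problem Formulation

Let $\mathcal D$ be a distribution over observations $X\in\mathbb R^n$ and correct decisions $Y\in\{0,1\}$, and let $q(x)=\mathbb P(Y=1\mid X=x)$. For a loss parameter $c\in(0,1)$, the risk of a rule $h$ is
$$\mathcal R_c(h)=c\,\mathbb P(h(X)=1,Y=0)+(1-c)\,\mathbb P(h(X)=0,Y=1).$$
For a unit vector $w$, let
$$h_{w,t}(x)=\mathbf 1\{w\cdot x\ge t\},\qquad \mathcal H_w=\{h_{w,t}:t\in[-\infty,\infty]\}.$$
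The decision maker has arbitrary weights $w$ and uses a rule $h=h_{w,b}$ that minimizes $\mathcal R_c$ over $\mathcal H_w$. This is the family $\mathbb H_{\rm linear}$ of [2], with the constant rules added so that minimizers exist. In the medical example, $w$ describes how the doctor ranks patients, and $b$ determines how far down the ranking they treat.

As in [2], the observer knows $\mathcal D$ and sees an i.i.d. sample $\mathcal S=\{(x_i,\hat y_i)\}_{i=1}^m$ with $\hat y_i=h(x_i)$. The observer does not know $w$, $b$, or $c$.

For each $c'\in(0,1)$, fix a minimizer $h_{c'}$ of $\mathcal R_{c'}$ in $\mathcal H_w$, with $h_c=h$. The *induced posterior probability* is
$$q_w(x)=\sup\big(\{c':h_{c'}(x)=1\}\cup\{0\}\big).$$
By [2, Section 4.2], $h_{c'}(x)=1$ if $q_w(x)>c'$, and $h_{c'}(x)=0$ if $q_w(x)<c'$. Our first assumption is the one used in [2, Section 4.3].

**Definition 3.1 (Uncertainty).** An instance $(\mathcal D,w,b,c)$ is *$(p,\epsilon)$-uncertain* if, for all $u\in(0,\epsilon]$,
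$$\mathbb P\big(q_w(X)\in(c,c+u)\big)\ge pu\quad\text{and}\quad\mathbb P\big(q_w(X)\in(c-u,c)\big)\ge pu.$$

This implies $p\epsilon\le1/2$. Uncertainty alone does not identify $c$, even for linear rules in the plane [2, Appendix D.2]. In place of MD-smoothness, we restrict the distribution of the features. Let $\gamma=N(0,I_n)$.

**Definition 3.2 (Regularity).** An instance is *$M$-regular* if $X$ has a density $\nu$ with respect to $\gamma$ satisfying $1/M\le\nu\le M$, and each of the two decisions is made with probability at least $1/M$.

An affine change of coordinates lets any known nondegenerate Gaussian replace $\gamma$. Regularity implies $|b|\le B:=\Phi^{-1}(1-M^{-2})$.

**Notation.** We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $G$ for a sample from $\gamma$. Constants $C$, and those hidden in $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on $M$ or $B$. They never depend on $n$.

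## 4 Identifiability and Sample Complexity

We first reduce IDT to estimating integrals over slabs. We then show how to estimate these integrals without knowing $w$, and finally prove that the resulting rate is optimal. All proofs are in Appendix A.

### 4.1 Reading the loss from a slab

For $a\in(0,\infty]$, define
$$S_a=\{x:b\le w\cdot x<b+a\},\qquad Q(a)=\mathbb P(Y=1\mid X\in S_a).$$
The slab $S_a$ contains the patients whom the doctor would stop treating if the threshold rose by $a$.

**Lemma 4.1 (Slabs reveal the loss).** *In an $M$-regular, $(p,\epsilon)$-uncertain instance, $Q(a)\ge c$ for all $a$. Moreover, $Q(a^*)\le c+\epsilon/2$ for some $a^*\in[p\epsilon/(2M),\infty]$.*

It therefore suffices to estimate the smallest outcome rate among slabs of width at least about $p\epsilon$.

### 4.2 Outcome models are rough in few directions

For measurable $f:\mathbb R^n\to[0,1]$, let $\hat f(\xi)=\mathbb E[f(G)e^{i\xi\cdot G}]$. The *profile* of $f$ along $w$ is
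$$g(z)=\varphi(z)\,\mathbb E[f(G)\mid w\cdot G=z].$$
Its integral over $[b,b+a]$ is the Gaussian integral of $f$ over $S_a$. Its Fourier transform is $\int g(z)e^{i\lambda z}dz=\hat f(\lambda w)$.

**Lemma 4.2 (Short list of directions).** *Let $\eta\in(0,1)$ and $R=\sqrt{2\log(2/\eta^2)}$. For every such $f$, there is a nonempty set $V$ of at most $2/\eta^2$ unit vectors such that, for all unit $w$ and real $\lambda$,*
$$|\hat f(\lambda w)|\ge\eta\quad\Longrightarrow\quad|\lambda|\,\operatorname{dist}(w,V)\le2R.$$

So at distance $\theta$ from the list, the profile has almost no detail at scales below $\theta/R$. To make this precise, fix an even real Schwartz function $\kappa$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Let $\kappa_\Lambda(u)=\Lambda\kappa(\Lambda u)$.

**Corollary 4.3 (Blurring away from the list).** *If $\operatorname{dist}(w,V)\ge\theta>0$ and $\Lambda\ge2R/\theta$, then for every bounded interval $I$,*
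$$\left|\int_I(g-\kappa_\Lambda*g)\right|\lesssim\sqrt\eta.$$

### 4.3 Decision maker with unknown weights

Translating the decision maker's rule keeps it inside $\mathcal H_w$. For any unit vector $v$,
$$h(x-uv)=h_{w,\,b+u\,w\cdot v}(x).$$
By a Gaussian change of measure, we can therefore evaluate thresholds that the person never used. The thresholds are rescaled by the unknown factor $\rho=w\cdot v$. This is harmless for IDT, since we minimize over slabs.

**Theorem 4.4 (Estimating slabs of an unknown halfspace).** *There is a constant $c_0\in(0,1/2]$, depending only on $B$, for which the following holds. Let $\tau,\zeta\in(0,c_0]$, $\delta\in(0,1/2]$, and $L=\log(1/(\tau\zeta\delta))$. Let $f_0,f_1:\mathbb R^n\to[0,1]$ be known, and write $F_j(a)=\mathbb E[f_j(G)\mathbf 1\{G\in S_a\}]$. Let $\mathcal A\subset[\tau,\infty)$ have at most $(\tau\zeta)^{-3}$ elements.*

*There is an estimator which, given*
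$$CL^4\,\frac{\min\{\sqrt n,1/\zeta\}}{\tau\zeta}$$
*samples $(G,h_{w,b}(G))$ with $|b|\le B$, outputs numbers $\hat F_j(a)$ with the following property. With probability at least $1-\delta$, there is a $\rho\in[1/2,1]$ such that*
$$|\hat F_j(a)-F_j(\rho a)|\lesssim\zeta\min\{a,1\}\qquad\text{for all }a\in\mathcal A,\ j\in\{0,1\}.$$

The estimator first selects a pilot halfspace whose direction lies on the list. If the pilot has small error $r$, then correcting it with $m$ fresh samples gives variance of order $r/m$. When $r$ exceeds the slab width $a$, Corollary 4.3 lets us blur the slab, which multiplies the variance by roughly $(a/r)^2$. The variance is thus at most about $a/m$ in both cases. If no pilot is accurate, the profile is captured by a few Hermite coefficients, which we estimate directly. For small $n$, we instead choose the pilot from a net of the sphere, obtaining $r\approx n/m$.

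Combining Theorem 4.4 with Lemma 4.1 gives our main result.

**Theorem 4.5 (IDT with unknown weights).** *Let $\epsilon,\delta\in(0,1/2]$. There is an algorithm, given $\mathcal D,M,p,\epsilon,\delta$, that achieves $\mathbb P(|\hat c-c|\le\epsilon)\ge1-\delta$ on every $M$-regular, $(p,\epsilon)$-uncertain instance, provided that*
$$m\ge C\,\frac{\min\{\sqrt n,1/\epsilon\}}{p\epsilon^2}\,\log^4\frac1{p\epsilon^2\delta}.$$

Even the logarithm is independent of $n$. Since Definition 3.1 continues to hold when $\epsilon$ decreases, the theorem also shows that $c$ is exactly identifiable among these instances.

### 4.4 Lower bounds

Both terms in the minimum are necessary, even when only two features bear on the outcome.

**Theorem 4.6 (Lower bound for preferences).** *Let $n\ge2$, $0<p\le1$, and $0<\epsilon\le1/1600$. There is a distribution $\mathcal D$, with $X\sim\gamma$ and $q$ depending only on $x_1,x_2$, for which the following holds. Any algorithm achieving $\mathbb P(|\hat c-c|\le\epsilon)\ge3/4$ on all $2$-regular, $(p,\epsilon)$-uncertain instances with this distribution requires*
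$$m=\Omega\left(\frac{\min\{\sqrt n,1/\epsilon\}}{p\epsilon^2}\right).$$

In the construction, the person places tiny weights of random sign on many features. One sign determines $c$, but symmetry makes it as hard to learn as any other. The construction stops getting harder at about $1/\epsilon^2$ features, where the tiny weights together begin to blur the profile.

Predicting the person's decisions, in contrast, keeps getting harder as $n$ grows.

**Proposition 4.7 (Lower bound for imitation).** *Let $X\sim\gamma$ and $q(x)=\Phi(x_1)$. Suppose an algorithm outputs a rule whose expected disagreement with $h$ is at most $1/16$ on every $2$-regular, $(1,1/2)$-uncertain instance with this distribution. Then $m\ge(n-1)/6$.*

## 5 Discussion

### 5.1 Noisy decision makers and unrecorded features

A doctor may be influenced by things that have no bearing on the diagnosis and never appear in the chart. Our estimator does not need to see them. Suppose $X=(X_{\rm rec},X_{\rm hid})$, where $X_{\rm hid}$ is a standard Gaussian vector of unknown dimension that is independent of $(X_{\rm rec},Y)$. Equivalently, the person adds Gaussian noise of unknown magnitude to their score, and their threshold is optimal given that noise.

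**Corollary 5.1 (IDT with hidden noise).** *On $M$-regular, $(p,\epsilon)$-uncertain instances of this form, the guarantee of Theorem 4.5 can be achieved from*
$$O\left(\frac1{p\epsilon^3}\log^4\frac1{p\epsilon^2\delta}\right)$$
*pairs $(X_{\rm rec},h(X))$. For $p\le1$, $\epsilon\le1/1600$, and $\delta\le1/4$, $\Omega(1/(p\epsilon^3))$ pairs are necessary, even with two recorded features.*

Up to logarithms, hidden noise thus costs a factor of $1/\epsilon$ when there are two recorded features. It costs nothing in the worst case when there are more than $1/\epsilon^2$.

### 5.2 Applications to fairness

Laidlaw and Russell propose comparing loss parameters across groups. Theorem 4.5 can be applied to each group that satisfies our assumptions, even if the decision maker weighs evidence differently in different groups. An auditor can then distinguish equal loss parameters from ones more than $4\epsilon$ apart using $\tilde O(1/(p\epsilon^3))$ decisions per group, however many features each case has.

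### 5.3 Limitations and future work

We count observed decisions and treat $\mathcal D$ as known. This suits settings where outcome data are plentiful but each person makes few decisions. Learning $\mathcal D$ may itself require many samples. Our results are also purely statistical: we do not bound the cost of building the list or evaluating Gaussian integrals.

Regularity is a substantial restriction in high dimensions. We do not know whether the dimension-free rate extends to all log-concave features. We have not optimized the logarithmic factors or the dependence on $M$, and our lower bound covers only $p\le1$.

## 6 Conclusion and Societal Impact

For a person who applies unknown weights to Gaussian features, we have determined how many decisions reveal their loss function, up to logarithms. The number stays bounded as the features multiply, so preferences can be learned while the bias remains unknown. This could make audits of individual decision makers more feasible. It also means that a record too short to predict someone's behavior may still disclose their values, which matters when such records are shared.

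# Appendix

## A Proofs

### A.1 Proof of Lemma 4.1

Raising the threshold by $a$ changes the decision from 1 to 0 exactly on $S_a$. Hence, for any $c'$,
$$\mathcal R_{c'}(h_{w,b+a})-\mathcal R_{c'}(h)=\mathbb P(X\in S_a)\,(Q(a)-c').\tag{1}$$
Taking $c'=c$ gives $Q(a)\ge c$.

Now let $c'=c+\epsilon/2$. If $c'\ge1$, take $a^*=\infty$. Otherwise, $h=1$ and $h_{c'}=0$ on the event $q_w(X)\in(c,c')$, which has probability at least $p\epsilon/2$. Thus $h_{c'}=h_{w,b+a^*}$ for some $a^*>0$ with
$$p\epsilon/2\le\mathbb P(X\in S_{a^*})\le Ma^*.$$
The optimality of $h_{c'}$ and (1) give $Q(a^*)\le c'$. ∎

### A.2 Proofs of Lemma 4.2 and Corollary 4.3

Let $\Xi=\{\xi:|\hat f(\xi)|\ge\eta\}$. Suppose $\xi_1,\dots,\xi_J\in\Xi$ are pairwise more than $R$ apart. Choose complex $z_j$ of modulus one with $z_j\hat f(\xi_j)=|\hat f(\xi_j)|$. By Cauchy–Schwarz and $\mathbb Ef(G)^2\le1$,
$$(J\eta)^2\le\mathbb E\Big|\sum_jz_je^{i\xi_j\cdot G}\Big|^2\le\sum_{j,l}e^{-|\xi_j-\xi_l|^2/2}\le J+\frac{J^2\eta^2}2.$$
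So $J\le2/\eta^2$. Take a maximal such collection. Every point of $\Xi$ is then within $R$ of some $\xi_j$. Let $V$ consist of the directions of the nonzero $\xi_j$, or let $V=\{e_1\}$ if there are none.

Suppose $\lambda w\in\Xi$. Since $\Xi=-\Xi$, we may assume $\lambda\ge0$. If $\lambda\le R$, the claim follows from $\operatorname{dist}(w,V)\le2$. Otherwise, a point $\xi_j$ within $R$ of $\lambda w$ is nonzero, and
$$\left|w-\frac{\xi_j}{|\xi_j|}\right|\le\frac{2|\lambda w-\xi_j|}{\lambda}\le\frac{2R}\lambda.$$
This proves the lemma.

For the corollary, write $\mathcal F$ for the Fourier transform on $\mathbb R$. Since $|\mathcal F\mathbf 1_I(\lambda)|\le2/|\lambda|$, Parseval's identity gives
$$\left|\int_Iu\right|\le\frac1\pi\int\frac{|\mathcal Fu(\lambda)|}{|\lambda|}\,d\lambda\qquad\text{for }u\in L^2(\mathbb R).\tag{2}$$
Take $u=g-\kappa_\Lambda*g$. Its transform vanishes for $|\lambda|\le\Lambda$. Elsewhere, the lemma gives $|\mathcal Fu|\le|\mathcal Fg|<\eta$. Since $\Lambda\ge R\ge1$, Hölder's inequality bounds (2) by
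$$\sqrt\eta\int_{|\lambda|>1}\frac{|\mathcal Fg|^{1/2}}{|\lambda|}\le\sqrt\eta\,\|\mathcal Fg\|_2^{1/2}\Big(\int_{|\lambda|>1}|\lambda|^{-4/3}\Big)^{3/4}\lesssim\sqrt\eta.$$
The last step uses $0\le g\le\varphi$. ∎

### A.3 Proof of Theorem 4.4

We begin with an elementary lemma about halfspaces.

**Lemma A.1.** *Let $w,v$ be unit vectors and $|b|,|t|\le B+1$. Put $\Delta=|w-v|+|b-t|$ and $D=\{h_{w,b}\ne h_{v,t}\}$. Then $\gamma(D)\asymp\Delta$. If $|w-v|\le1/4$, then also*
$$\mathbb E\big[\mathbf 1_D(G)\,e^{(v\cdot G)^2}\big]\lesssim\Delta.$$

*Proof.* We always have $\gamma(D)\ge|\Phi(b)-\Phi(t)|\gtrsim|b-t|$.

Suppose $|w-v|\le1/4$. Let $\rho=w\cdot v\ge31/32$ and $s=\sqrt{1-\rho^2}\asymp|w-v|$, so that $s/\rho\le1/3$. Write $Z=v\cdot G$ and $w\cdot G=\rho Z+sZ'$, with $Z'$ an independent standard normal. Given $Z'$, the event $D$ says that $Z$ lies between $t$ and $(b-sZ')/\rho$.

This interval has length $O(\Delta(1+|Z'|))$. Its points $z$ satisfy $|z|\le2(B+1)+|Z'|/3$, and hence $\varphi(z)e^{z^2}\lesssim e^{Z'^2/9}$. Integrating over $Z'$ proves both upper bounds. For the lower bound, restrict to $|Z'|\le1$, where $\varphi\gtrsim1$ on the interval. The interval lengths at $Z'$ and $-Z'$ average at least $s|Z'|$, so $\gamma(D)\gtrsim s$.

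If $|w-v|>1/4$, then $\Delta\asymp1$. Since $\mathbb E[Gh_{w,b}(G)]=\varphi(b)w$, Cauchy–Schwarz gives
$$\gamma(D)\ge|\varphi(b)w-\varphi(t)v|^2\ge\varphi(b)\varphi(t)|w-v|^2\gtrsim1.\qquad∎$$

We will use the following consequence of Chebyshev's and Hoeffding's inequalities. The median of $J$ independent copies of a random variable is within two standard deviations of its mean, except with probability $e^{-J/8}$. Taking $J=CL$ covers all the union bounds below. Each step uses fresh samples.

**Choosing a pilot.** Set $\eta=(\tau\zeta)^2$, so that $1\le R\lesssim\sqrt L$. There are two versions of the procedure.

- *Net version*, used when $n\le\zeta^{-2}$. Set $d=n$.
- *List version*, valid for every $n$ and used otherwise. Set $d=\zeta^{-2}$.

In both, define
$$\theta_0=\tau\zeta\sqrt d\le\tau,\qquad m_0=\frac{\sqrt d}{\tau\zeta}=\frac d{\theta_0}=\frac{\theta_0}{(\tau\zeta)^2}.$$
In the net version, let $V$ be a $\theta_0$-net of the sphere of size at most $(3/\theta_0)^n$. In the list version, let $V$ be the union of the lists from Lemma 4.2 for $f_0$ and $f_1$. Put $\theta=\operatorname{dist}(w,V)$.

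The candidates are the rules $h_{v,t}$ with $v\in V$ and $t\in\theta_0\mathbb Z\cap[-B-1,B+1]$. The logarithm of their number is $O(dL)$. Use $CdL/\theta_0=CLm_0$ samples to measure their disagreement with $h$. By multiplicative Chernoff bounds, with probability at least $1-\delta/2$, every candidate's true and empirical errors satisfy
$$\operatorname{err}\le2\,\widehat{\operatorname{err}}+\theta_0,\qquad\widehat{\operatorname{err}}\le2\operatorname{err}+\theta_0.$$
Condition on a pilot sample for which this holds. Let $\bar h=h_{v,t}$ minimize the empirical error, and set $r=\widehat{\operatorname{err}}(\bar h)+\theta_0$. By Lemma A.1, for a constant $C_1\ge1$,
$$\operatorname{err}(\bar h)\le2r,\qquad r\le C_1(\theta+\theta_0).\tag{3}$$
That lemma also gives a constant $r_0\in(0,1]$ such that $r\le r_0$ implies $|w-v|\le1/4$. We take $c_0=r_0/(2C_1)$, so $2C_1\theta_0\le r_0$.

The algorithm distinguishes three cases using the observed value of $r$:
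$$\text{(a) }r\le2C_1\theta_0,\qquad\text{(b) }2C_1\theta_0<r\le r_0,\qquad\text{(c) }r>r_0.$$
By (3), the net version is always in case (a). In cases (b) and (c), we therefore have $m_0=1/(\tau\zeta^2)$, and (3) gives $\theta\ge r/(2C_1)$. In these cases, set
$$\Lambda=\frac{4C_1R}{\min\{r,r_0\}}\ge\frac{2R}\theta.$$
Fix $f\in\{f_0,f_1\}$, with profile $g$ and slab integral $F$. Corollary 4.3 gives
$$\left|\int_I(g-\kappa_{\Lambda'}*g)\right|\lesssim\tau\zeta\quad\text{for all bounded intervals }I\text{ and all }\Lambda'\ge\Lambda.\tag{4}$$
Fix also $a\in\mathcal A$, and write $\bar a=\min\{a,1\}\ge\tau$.

**Correcting the pilot.** In cases (a) and (b), let $\rho=w\cdot v\in[1/2,1]$. Define
$$f^u(x)=f(x+uv)\,e^{-u\,v\cdot x-u^2/2}.$$
Maximizing the exponent over $u$ shows that $0\le f^u(x)\le e^{(v\cdot x)^2/2}$. A change of variables gives $\mathbb Ef^u(G)\le1$ and
$$\mathbb E[h(G)f^u(G)]=\mathbb E[h(G-uv)f(G)]=\int_{b+\rho u}^\infty g.$$
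For a signed measure $\mu$ with finite total variation $\|\mu\|$, let $\psi=\int f^u\,\mu(du)$. From one sample $(x,\hat y)$, the observer can compute
$$W=\mathbb E[\bar h(G)\psi(G)]+\big(\hat y-\bar h(x)\big)\psi(x).$$
Fubini's theorem, Lemma A.1, and (3) give
$$\mathbb EW=\int\Big(\int_{b+\rho u}^\infty g\Big)\mu(du),\qquad\operatorname{Var}W\lesssim\|\mu\|^2r.\tag{5}$$

*Case (a).* Let $\mu$ be the unit mass at $0$ minus the unit mass at $a$. Then $\mathbb EW=F(\rho a)$ and
$$\operatorname{Var}W\lesssim\theta_0\le m_0\zeta^2\bar a^2.$$

*Case (b).* Let $\mu(du)=(\kappa_\Lambda(u)-\kappa_\Lambda(u-a))\,du$. By (5), the evenness of $\kappa$, and (4),
$$\mathbb EW=\int_b^{b+\rho a}\kappa_{\Lambda/\rho}*g=F(\rho a)+O(\tau\zeta).$$
Moreover, $\|\mu\|\le\min\{2\|\kappa\|_1,\,a\Lambda\|\kappa'\|_1\}$ and $\Lambda\asymp R/r$. Since the minimum of two numbers is at most their geometric mean,
$$\operatorname{Var}W\lesssim\min\{r,\,a^2R^2/r\}\le\min\{1,aR\}\le R\bar a\le Rm_0\zeta^2\bar a^2.$$

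In both cases, let $\hat F(a)$ be the median of $CL$ averages, each of $\lceil Rm_0\rceil$ copies of $W$. With probability at least $1-\delta/2$, the error is $O(\zeta\bar a)$ for all $f$ and $a$. This uses $O(L^{3/2}m_0)$ samples.

**Case (c): no accurate pilot.** Here we take $\rho=1$, and we have $1\le\Lambda\lesssim\sqrt L$. Let $P_k$ be the orthonormal Hermite polynomials, and expand
$$g=\varphi\sum_{k\ge0}\beta_kP_k,\qquad\beta_k=\mathbb E[f(G)P_k(w\cdot G)].$$
The Hermite expansion of $f$ on $\mathbb R^n$ provides known symmetric tensors $T_k$, independent of $w$, such that
$$\beta_k=\langle T_k,w^{\otimes k}\rangle,\qquad\sum_k\|T_k\|^2=\mathbb Ef(G)^2\le1,$$
where the norm is the Frobenius norm. In particular, $|\beta_k|\le\|T_k\|$.

*Truncation.* Choose an integer $K=O(L)$ with $K+1\ge4e^2\Lambda^2$ and $e^{-(K+1)/2}\le\tau\zeta$. Let $g_K=\varphi\sum_{k\le K}\beta_kP_k$. The transform of $\varphi P_k$ is $e^{-\lambda^2/2}(i\lambda)^k/\sqrt{k!}$, so Cauchy–Schwarz gives
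$$|\mathcal F(g-g_K)(\lambda)|^2\le e^{-\lambda^2}\sum_{k>K}\frac{\lambda^{2k}}{k!}\le\frac{\lambda^{2(K+1)}}{(K+1)!}.$$
By (2), for every bounded interval $I$,
$$\left|\int_I\kappa_\Lambda*(g-g_K)\right|\lesssim\frac{(2\Lambda)^{K+1}}{\sqrt{(K+1)!}}\le\Big(\frac{4e\Lambda^2}{K+1}\Big)^{(K+1)/2}\le\tau\zeta.\tag{6}$$

*Estimating the threshold.* Since $\mathbb Eh(G)=\Phi(-b)$, the frequency of positive decisions gives an estimate $\hat b\in[-B,B]$ with $|\hat b-b|\le\zeta/(K\Lambda)$. By Hoeffding's inequality, $O(LK^2\Lambda^2/\zeta^2)$ samples achieve this with probability at least $1-\delta/4$.

*Estimating the coefficients.* Let $Z_1,\dots,Z_K$ be independent averages of $\hat yx$, each over $\ell=\lceil K\Lambda^2/\zeta^2\rceil$ samples. Then $Z_i/\varphi(b)$ has mean $w$ and covariance $\Sigma\preceq I_n/(\ell\varphi(b)^2)$. The tensor $Z_1\otimes\dots\otimes Z_k/\varphi(b)^k$ has mean $w^{\otimes k}$ and covariance
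$$(ww^\top+\Sigma)^{\otimes k}-(ww^\top)^{\otimes k}.$$
This covariance has operator norm at most $(1+\|\Sigma\|_{\rm op})^k-1\lesssim K/\ell$. Hence $\langle T_k,Z_1\otimes\dots\otimes Z_k\rangle/\varphi(b)^k$ has mean $\beta_k$ and standard deviation $O(\|T_k\|\zeta/\Lambda)$.

Let $\hat\beta_k$ be the median of $CL$ copies of this statistic, computed with $\hat b$ in place of $b$. The substitution multiplies the median by $(\varphi(b)/\varphi(\hat b))^k=1+O(\zeta/\Lambda)$. Except with further probability $\delta/4$, we obtain $|\hat\beta_k-\beta_k|\lesssim\|T_k\|\zeta/\Lambda$ for all $k\le K$. So $\tilde g=\varphi\sum_{k\le K}\hat\beta_kP_k$ satisfies
$$\|\tilde g-g_K\|_1\le\Big(\sum_{k\le K}(\hat\beta_k-\beta_k)^2\Big)^{1/2}\lesssim\zeta/\Lambda.\tag{7}$$
These two estimates use $O(L^4/\zeta^2)=O(L^4m_0)$ samples.

*Concluding the proof.* Define $J_z(u)=\int_z^{z+a}\kappa_\Lambda*u$, and output $\hat F(a)=J_{\hat b}(\tilde g)$. We have $\|\kappa_\Lambda\|_1\lesssim1$, $\|\kappa_\Lambda\|_\infty+\|\kappa_\Lambda'\|_1\lesssim\Lambda$, and $\|g\|_\infty\le1$. Therefore
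$$|J_z(u)|\lesssim\Lambda\bar a\|u\|_1,\qquad|\partial_zJ_z(g)|\lesssim\Lambda\bar a.$$
Decompose the error as
$$\hat F(a)-F(a)=J_{\hat b}(\tilde g-g_K)+J_{\hat b}(g_K-g)+\big[J_{\hat b}(g)-J_b(g)\big]+\big[J_b(g)-F(a)\big].$$
The four terms are $O(\zeta\bar a)$ by (7), (6), the bound on $|\hat b-b|$, and (4), respectively. ∎

### A.4 Proof of Theorem 4.5

Keep each sample $(x,\hat y)$ with probability $1/(M\nu(x))$. The retained observations have distribution $\gamma$. By a Chernoff bound, at least $m/(2M)$ remain with probability at least $1-\delta/2$.

Set $f_0=\nu/M$ and $f_1=q\nu/M$. Then $Q=F_1/F_0$ and $F_0(a)\asymp\min\{a,1\}$. Let $\zeta$ be a sufficiently small constant multiple of $\epsilon$, and let
$$\tau=\min\{c_0,\,p\epsilon/(2M)\}\asymp p\epsilon,\qquad\mathcal A=\{\tau(1+i\zeta):i=0,\dots,\lceil1/(\tau\zeta^2)\rceil\}.$$
Apply Theorem 4.4 with failure probability $\delta/2$, and output
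$$\hat c=\min_{a\in\mathcal A}\hat F_1(a)/\hat F_0(a).$$
On the success event, the denominators are positive and each ratio equals $Q(\rho a)+O(\zeta)$. Lemma 4.1 then gives $\hat c\ge c-O(\zeta)$.

For the other direction, take $a^*$ from Lemma 4.1. Since $a^*/\rho\ge\tau$, there is an $a\in\mathcal A$ such that either $|\rho a-a^*|\le\tau\zeta$, or both $\rho a$ and $a^*$ are at least $1/(2\zeta)$. In either case,
$$|F_j(\rho a)-F_j(a^*)|\lesssim\zeta\min\{a^*,1\},$$
using a Gaussian tail bound in the second. Thus $\hat c\le Q(a^*)+O(\zeta)\le c+\epsilon/2+O(\zeta)$. Our choice of $\zeta$ gives $|\hat c-c|\le\epsilon$. Substituting $\tau$ and $\zeta$ into Theorem 4.4 gives the sample bound. ∎

### A.5 Proof of Theorem 4.6

**Defining the distribution and weights.** Set
$$s=800p\epsilon\le p/2,\qquad\alpha=64\epsilon s,\qquad d=\min\{n-1,\lfloor(64\epsilon)^{-2}\rfloor\}.$$
Let $r=\alpha\sqrt d\le s$ and $N=\sqrt{1+r^2}$. Take $X\sim\gamma$ and
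$$q(x)=\frac14+\frac12\Phi(x_1/p)-\frac18\sin(x_1/s)\sin(x_2)\in\Big[\frac18,\frac78\Big].$$
For $\sigma\in\{-1,1\}^d$, the decision maker uses $b=0$ and
$$w^\sigma=(1,\alpha\sigma_1,\dots,\alpha\sigma_d,0,\dots,0)/N.$$

**Computing the loss parameter.** Let $T=w^\sigma\cdot X$. Gaussian conditioning gives
$$\mathbb E[\Phi(X_1/p)\mid T=t]=\Phi(t/\ell),\qquad\ell=\sqrt{N^2p^2+r^2}\in[p,2p],$$
$$\mathbb E[\cos(\xi\cdot X)\mid T=t]=\cos(t\,\xi\cdot w^\sigma)\,e^{-(|\xi|^2-(\xi\cdot w^\sigma)^2)/2}.$$
Applying the second identity to $\xi=e_1/s\pm e_2$ yields
$$\bar q(t):=\mathbb P(Y=1\mid T=t)=\frac14+\frac12\Phi(t/\ell)+\frac{\sigma_1}8u(t),$$
where
$$u(t)=\tfrac12\big(A_+\cos(\omega_+t)-A_-\cos(\omega_-t)\big),\qquad\omega_\pm=\frac{1/s\pm\alpha}N,\qquad A_\pm=e^{-(s^{-2}+1-\omega_\pm^2)/2}\le1.$$
Expanding $\omega_\pm^2$ shows that $A_\pm=Ae^{\pm\beta}$, with
$$\beta=\frac\alpha{sN^2}\in[32\epsilon,64\epsilon],\qquad A=\exp\Big(-\frac12-\frac{r^2/s^2-\alpha^2}{2N^2}\Big)\in[e^{-1},e^{-1/2}].$$
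Define $c^\sigma=\bar q(0)$. Since $u(0)=A\sinh\beta$,
$$\epsilon<\sigma_1(c^\sigma-1/2)\le5\epsilon.\tag{8}$$

**Verifying the assumptions.** We have $0<\omega_-\le1/s$, $\omega_+-\omega_-\le2\alpha$, and $A_+-A_-\le2\alpha/s$. For $|t|\le\ell\le1/s$, these give
$$|u'(t)|\le\alpha+\frac\alpha{s^2}+\frac{\alpha|t|}s\le\frac{3\alpha}{s^2}=\frac{0.24}p.$$
On the same interval, the derivative of $\Phi(t/\ell)/2$ lies in $[0.12/\ell,\,0.2/\ell]$. Hence $0<\bar q'(t)\le0.26/p$ for $|t|\le\ell$. Since $|u|\le1$, we also have $\bar q(t)>0.54$ for $t\ge\ell$ and $\bar q(t)<0.46$ for $t\le-\ell$.

It follows that for $|c'-c^\sigma|\le\epsilon$, the function $\bar q-c'$ changes sign exactly once, from negative to positive. Its zero is the unique optimal threshold for $c'$. In particular, $b=0$ is optimal for $c^\sigma$, and $q_{w^\sigma}(X)=\bar q(T)$ whenever $|\bar q(T)-c^\sigma|<\epsilon$. For $0<z\le\epsilon$,
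$$\mathbb P\big(q_{w^\sigma}(X)\in(c^\sigma,c^\sigma+z)\big)\ge\mathbb P(0<T<pz/0.26)\ge pz,$$
and likewise on the other side. Each instance is thus $(p,\epsilon)$-uncertain. It is $2$-regular because $X\sim\gamma$ and $b=0$.

**Deriving the lower bound.** Draw $\sigma$ uniformly. By (8), a successful algorithm recovers $\sigma_1$ with probability at least $3/4$. Write $H$ for entropy and $I$ for mutual information, in nats. Fano's inequality gives
$$I(\sigma_1;\mathcal S)\ge\log2-H(1/4)\ge1/8.$$
The joint law of $(\sigma,\mathcal S)$ does not involve $q$. It is invariant under permuting the signs together with the corresponding features, so $I(\sigma_j;\mathcal S)$ is the same for all $j$. Since the signs are independent,
$$I(\sigma;\mathcal S)\ge\sum_jI(\sigma_j;\mathcal S)\ge d/8.$$

On the other hand, the observations are independent of $\sigma$, so $I(\sigma;\mathcal S)\le mH(\hat Y\mid X)$, where $\hat Y=h(X)$. Let $x'=(x_2,\dots,x_{d+1})$. By Hoeffding's inequality,
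$$\mathbb P\big(\hat Y\ne\mathbf 1\{x_1\ge0\}\mid X=x\big)\le\exp\Big(-\frac{x_1^2}{2\alpha^2|x'|^2}\Big).$$
Binary entropy satisfies $H(z)\le2\sqrt z$. Integrating first over $X_1$,
$$H(\hat Y\mid X)\le2\,\mathbb E\exp\Big(-\frac{X_1^2}{4\alpha^2|X'|^2}\Big)\le2\sqrt2\,\alpha\,\mathbb E|X'|\le3\alpha\sqrt d.$$
Therefore $m\ge\sqrt d/(24\alpha)$. Since $\alpha=51200\,p\epsilon^2$ and $\sqrt d\asymp\min\{\sqrt n,1/\epsilon\}$, the theorem follows. ∎

### A.6 Proof of Proposition 4.7

Assume $d=n-1\ge1$. For $\sigma\in\{-1,1\}^d$, let $w^\sigma=(1,\sigma/\sqrt d)/\sqrt2$. Then $\mathbb P(Y=1\mid w^\sigma\cdot X=t)=\Phi(t/\sqrt3)$, so $b=0$ is optimal for $c=1/2$. These instances are $2$-regular. They are $(1,1/2)$-uncertain because $\Phi(\sqrt3\,\Phi^{-1}(1/2+u))-1/2\ge u$.

If $\sigma$ and $\sigma'$ differ in a fraction $z$ of their coordinates, their rules disagree with probability $\arccos(1-z)/\pi\ge z/2$. Draw $\sigma$ uniformly and round the algorithm's output to the nearest of these rules. Rounding at most doubles the error, so the expected fraction of wrong signs is at most $1/4$. Fano's inequality for each coordinate and concavity of entropy give
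$$I(\sigma;\mathcal S)\ge d\,(\log2-H(1/4))\ge d/8.$$
Since $I(\sigma;\mathcal S)\le m\log2$, we obtain $m\ge d/6$. ∎

### A.7 Proof of Corollary 5.1

The functions $\nu$, $f_0$, and $f_1$ depend only on $x_{\rm rec}$. For $f\in\{f_0,f_1\}$,
$$\hat f(\xi_{\rm rec},\xi_{\rm hid})=\hat f(\xi_{\rm rec},0)\,e^{-|\xi_{\rm hid}|^2/2}.$$
Thus $\xi\in\Xi$ implies $(\xi_{\rm rec},0)\in\Xi$ and $|\xi_{\rm hid}|\le R$. In Appendix A.2, choose the maximal separated collection among the points of $\Xi$ with $\xi_{\rm hid}=0$. It covers $\Xi$ with radius $2R$. Lemma 4.2 and Corollary 4.3 then hold with $2R$ in place of $R$, and all listed directions lie in the recorded coordinates.

Run the list version of the estimator. The rejection step, the candidates, and the functions $\psi$ use only $x_{\rm rec}$. The tensors $T_k$ vanish on every entry with a hidden index. The estimator therefore uses neither $x_{\rm hid}$ nor its dimension, and the upper bound follows with $d=\zeta^{-2}$.

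For the lower bound, apply Theorem 4.6 with $n\ge\epsilon^{-2}$ and record only $(X_1,X_2)$. Hiding the other features cannot reduce the number of decisions required. ∎
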